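# Global Maximization of the Entropy Regularized Mean-Field Policy Objective at Every Regularization Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted Markov decision processes (MDPs) on Polish spaces with bounded rewards, and softmax mean-field policies with bounded smooth features. The value is penalized by $\sigma^2/2$ times the entropy of the parameter law relative to a strongly log-concave prior. Policy gradient is known to maximize this non-concave objective when $\sigma$ is large. We show that a modified method finds the global maximum for every $\sigma>0$, without realizability or concentrability assumptions.

The method penalizes the logits at finitely many random state-action pairs. This restores a non-local Łojasiewicz inequality and reduces the problem exactly to a finite-dimensional analytic one. After $t$ exact value and gradient evaluations, the error is at most $C\exp(-ct^{1/(k+2)})$, where $k=O(\sigma^{-2})$. With unknown dynamics, the regret over $T$ episodes is $\tilde O(\sqrt T)$. For $\sigma\le1$, a positive discount and a large enough reward bound, we prove two worst-case lower bounds: the exponent $1/(k+2)$ has the optimal order $\sigma^2$ among deterministic first-order methods, and regret of order $\sqrt T$ is unavoidable. Our constants are dimension-free, but at least exponential in $\sigma^{-2}$.

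## 1. Introduction

### 1.1. Overview

Let $S$ and $A$ be Polish spaces, $P$ a transition kernel, $r$ a bounded reward and $\rho$ an initial law. Fix $\gamma\in[0,1)$, $\tau\ge0$ and a reference measure $\mu$ on $A$. The entropy regularized value of a policy $\pi$ is
$$V^\pi_\tau(\rho)=\mathbb E^\pi_\rho\sum_{t\ge0}\gamma^t\Big[r(s_t,a_t)-\tau\ln\frac{d\pi}{d\mu}(a_t|s_t)\Big].$$
A law $\nu$ on the parameter space $\mathbb R^d$ defines logits and a policy,
$$h_\nu(s,a)=\int f(s,a,\theta)\,\nu(d\theta),\qquad \pi_\nu(da|s)\propto e^{h_\nu(s,a)}\mu(da).$$
[Kerimkulov et al., 2022] pose the problem of maximizing
$$J(\nu)=V^{\pi_\nu}_\tau(\rho)-\frac{\sigma^2}{2}\mathrm{KL}(\nu|e^{-U}).$$
They prove that its Wasserstein gradient flow converges exponentially if $\sigma$ is large. Their talk [Leahy et al., 2022] leaves two problems open: weakening the regularization through a non-local Łojasiewicz inequality, and learning from samples.

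In this generality, $J$ itself satisfies no such inequality (Remark 11). We show that the obstruction is finite-dimensional, and that it can be removed using states and actions sampled from the untrained policy. This solves both problems for every $\sigma>0$, assuming only bounded rewards, bounded smooth features and a strongly convex $U$ with bounded Hessian.

Our method adds a penalty and an outer search to policy gradient, so it is not the plain flow. Its benchmark is $\max J$, which can be smaller than the optimal value over all policies. The constants are very large, and the results describe the dependence on accuracy and dimension at a fixed $\sigma$.

### 1.2. Literature review

*Policy gradient.* Apart from the large-$\sigma$ theorem above, the global guarantees we know of rely on a match between the policy class and the MDP.

- Tabular policies are treated by [Agarwal et al., 2021] and [Mei et al., 2020].
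- [Bhandari and Russo, 2024] assume closure under policy improvement. [Sherman et al., 2025] assume variational gradient dominance.
- [Chen et al., 2026] prove linear convergence for log-linear policies under realizability of every $Q^\pi_\tau$.
- For expressive mean-field networks, [Agazzi and Lu, 2021] show that a limit of the noiseless flow is optimal if it exists. [Yamamoto et al., 2024] obtain rates up to a regularization error when the value functions lie in the network class.

*Mean-field optimization.* For convex energies, Langevin dynamics converges at every temperature [Hu et al., 2021], and does so exponentially [Nitanda et al., 2022; Chizat, 2022]. For non-convex energies, recent results give approximate stationarity [Lavigne, 2026] or local convergence [Wang and Chizat, 2026]. For dense spin systems, global approximation is possible at a cost exponential in a power of the inverse accuracy [Jain et al., 2018].

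*Ideas we borrow.* The closest work in method is [Koehler et al., 2022], which samples Ising models with a few outlying eigenvalues by searching over those directions. Related reductions appear in [Vavasis, 1992] and [Bauerschmidt et al., 2025]. Penalizing a few observables is the idea of umbrella sampling [Torrie and Valleau, 1977]. In our problem the Hessian varies with $\nu$, can have infinite rank, and depends on an unknown MDP. The new point is that one small random set of observables works uniformly over all the relevant $\nu$.

We also adapt the entropy sandwich of Nitanda et al. and Chizat, phased elimination with spanners [Awerbuch and Kleinberg, 2008; Lattimore et al., 2020], and the resisting oracle of [Nemirovski and Yudin, 1983].

### 1.3. Outline of the paper

Section 2 states the assumptions and results:

1. Theorems 1 and 2 give the Łojasiewicz inequality and the finite-dimensional reduction.
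2. Theorems 3 and 4 give the convergence rate and the regret bound.
3. Corollary 5 gives a finite-width implementation for a Gaussian prior.
4. Theorem 6 gives the lower bounds.

Section 3 contains the proofs, and Section 4 concludes.

## 2. Formulation and main results

### 2.1. Assumptions and notation

The following hold throughout.

- $|r|\le\bar r$ for some $\bar r\ge1$, and $\mu$ is a probability measure. Normalizing a finite $\mu$ only shifts $J$.
- $f$ is measurable and $C^2$ in $\theta$, with $|f|,|\nabla f|,\|\nabla^2f\|_{\rm op}\le M$ for some $M\ge1$.
- $U\in C^2$ is $\kappa$-strongly convex with bounded Hessian, and $\nu^\circ=e^{-U}$ is a probability density.

A *constant* is a positive number that depends only on $\bar r,M,\gamma,\tau,\kappa,\sigma$. In particular, it does not depend on $d,S,A,P$ or $\rho$. The constants $c,C$ may change from line to line.

Write $\lambda=\sigma^2/2$, $\mathrm{KL}(\nu)=\mathrm{KL}(\nu|\nu^\circ)$, $J^*=\sup J$, $x=(s,a)$ and $f_\theta=f(\cdot,\theta)$. For bounded logits $h$, let $\pi_h$ be the softmax policy, $\ell_h=\ln(d\pi_h/d\mu)$ its log-density, and $V(h)$ its value. Its occupancy measure is
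$$m_h=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t).$$
Let $m$ be the occupancy measure of $\pi_{\nu^\circ}$. For bounded $g$, let $\Gamma(g)\propto e^{g/\lambda}\nu^\circ$ be the Gibbs law.

Set
$$K=\frac{2(\bar r+2\tau M)}{(1-\gamma)^2},\qquad k=\Big\lfloor\frac{4KM^2}{\sigma^2}\Big\rfloor .$$
Let $H\ge1$ be the least integer with $8KM^2\gamma^H\le\lambda$, and set
$$\alpha=Ke^{4MH},\qquad G=KM+3\alpha M^2,\qquad B=1+\frac{G^2}{2\kappa\lambda^2},$$
$$n=\big\lceil4096M^4\alpha^2\lambda^{-2}(2B+6)\big\rceil,\qquad \beta=\lambda\kappa e^{-2G/\lambda}.$$
With the other parameters fixed, $n$ grows polynomially in $1/\sigma$. All our iterates will lie in the convex set $\mathcal N=\{\nu:\mathrm{KL}(\nu)\le B\}$.

### 2.2. The pinned objective

For probability measures $m',m''$ on $S\times A$, define
$$\mathsf d(m',m'')^2=\sup_{\nu\in\mathcal N}\iint\Big(\int f_\theta f_{\theta'}\,d(m'-m'')\Big)^2\nu(d\theta)\nu(d\theta').$$
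Call $x^1,\dots,x^n\in S\times A$ *landmarks* if their empirical measure $\hat m$ satisfies $\mathsf d(m,\hat m)\le\lambda/(8\alpha)$. This condition does not involve the reward function. We show in Section 3.1 that $n$ independent draws from $m$ are landmarks with probability at least $0.99$.

Fix landmarks and put $X\nu=n^{-1/2}(h_\nu(x^j))_{j\le n}$. This vector lies in the cube $Y=[-M/\sqrt n,M/\sqrt n]^n$. For $y\in\mathbb R^n$ with $|y|\le2M$, define
$$F_y(\nu)=V(h_\nu)-\frac\alpha2|X\nu-y|^2,\qquad J_y=F_y-\lambda\mathrm{KL},\qquad\Phi(y)=\sup_\nu J_y(\nu).$$
The linear derivative of $F_y$ at $\nu$ is
$$g_{y,\nu}(\theta)=DV(h_\nu)[f_\theta]-\alpha\langle X\nu-y,X\delta_\theta\rangle.\tag{1}$$

**Theorem 1 (Non-local Łojasiewicz inequality).** *For every $\sigma>0$ and $|y|\le2M$, the objective $J_y$ has a unique maximizer $\nu_y$. It is the only solution of $\nu=\Gamma(g_{y,\nu})$. For all $\nu\in\mathcal N$,*
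$$\beta\big(\Phi(y)-J_y(\nu)\big)\le\int\Big|\nabla g_{y,\nu}-\lambda\nabla\ln\frac{d\nu}{d\nu^\circ}\Big|^2d\nu .$$

The right side is the squared Wasserstein gradient of $J_y$. It is read as $+\infty$ if $\nu$ has infinite Fisher information.

**Theorem 2 (Finite-dimensional reduction).** *For every $\sigma>0$, there are constants $\varrho,C,c_0$ such that:*

1. *$J_y\le J$, and $J^*=\max_Y\Phi$.*
2. *$\Phi$ extends holomorphically to the $\varrho$-neighbourhood of $Y$ in $\mathbb C^n$, where $|\Phi|\le C$.*
3. *For each $y\in Y$, we have $\nabla^2\Phi(y)\le-c_0I$ on a subspace of codimension at most $k$.*

### 2.3. Convergence with exact gradients

A *query* at $\nu$ returns $V(h_\nu)$ and the policy gradient potential $\theta\mapsto DV(h_\nu)[f_\theta]$. A *step* with potential $\hat g$ replaces $\nu$ by the law at time $\eta$ of
$$d\theta_t=(\nabla\hat g-\lambda\nabla U)(\theta_t)\,dt+\sigma\,dW_t,\qquad\theta_0\sim\nu,\tag{2}$$
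where $\eta$ is a constant. *Pinned policy gradient at $y$* starts from $\nu^\circ$ and repeats this step with $\hat g=g_{y,\nu}$, or with an estimate of it.

Theorems 3 and 4 are at the mean-field level. They count queries and episodes, and treat steps and computations with known measures as exact.

**Theorem 3 (Convergence at every regularization strength).** *Let $\sigma>0$ and $\varepsilon\in(0,1/2)$. Given landmarks, a deterministic sequence of pinned policy gradient runs returns $\hat\nu$ with $J^*-J(\hat\nu)\le\varepsilon$, using at most $C(\ln\frac1\varepsilon)^{k+2}$ queries. Thus a budget of $t$ queries gives*
$$J^*-J(\hat\nu)\le C\exp\big(-c\,t^{1/(k+2)}\big).$$

### 2.4. Learning with unknown dynamics

Now let $P,\rho,r$ be unknown. In an *episode*, the learner runs a policy $\pi_\nu$ from $s_0\sim\rho$ until time $t_1+t_2$, observing states, actions and rewards. Here $t_1,t_2$ are independent, with $\mathbb P(t_i=t)=(1-\gamma)\gamma^t$. If episode $i$ uses $\nu_i$, the regret is
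$$\mathrm{Reg}(T)=\sum_{i=1}^T\big(J^*-J(\nu_i)\big).$$

**Theorem 4 (Regret).** *For every $\sigma>0$, $T\ge3$ and $\delta\in(0,1)$, there is an algorithm based on pinned REINFORCE such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le C\sqrt T\,(\ln T)^C\ln(2/\delta).$$

The next result also counts computation. We charge one operation for real arithmetic or an elementary function, for evaluating $f$ or $\nabla f$, and for sampling a Gaussian, an action or a transition.

**Corollary 5 (Particle approximation).** *Let $\nu^\circ$ be standard Gaussian, $\sigma>0$ and $\varepsilon\in(0,1/2)$. There is an algorithm, using finite networks, Euler steps and episodes, that outputs a list of potentials. With probability at least $0.9$, the corresponding steps carry $\nu^\circ$ to a law $\hat\nu$ with $J(\hat\nu)\ge J^*-\varepsilon$. The expected cost is at most $C(d/\varepsilon)^{C_0}$, where $C_0$ is a universal number.*

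### 2.5. Lower bounds

**Theorem 6 (Optimality of the rates).** *Let $\gamma\in(0,1)$ and $\tau\ge0$. There is $\bar r=\bar r(\gamma,\tau)$ such that the following holds for each $\sigma\in(0,1]$, with $l=\lfloor\sigma^{-2}\rfloor$. There are a state space, two actions, a standard Gaussian prior and features with $M=3$ for which:*

1. *For a fixed and known pair $(P,\rho)$, every deterministic algorithm that accesses $r$ only through $t\ge1$ queries has error at least $c\exp(-Ct^{1/l})$ for some reward with $|r|\le\bar r$.*
2. *Every learning algorithm has $\mathrm{Reg}(T)\ge c\sqrt T$ with probability at least $1/3$ on some MDP with $|r|\le\bar r$.*

On this class, Theorems 3 and 6 show that the worst-case deterministic query complexity is $(\ln\frac1\varepsilon)^{\Theta(\sigma^{-2})}$, up to factors independent of $\varepsilon$. In particular, for $\sigma^2\le1/2$, no such method has an exponential rate that is uniform over rewards.

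## 3. Proofs

### 3.1. Regularity and sampling

**Lemma 7 (Derivatives of the value).** *Let $\|h\|_\infty\le M$. Then $V$ is holomorphic and bounded by a constant on a complex sup-norm ball of constant radius about $h$. For bounded real $u$, put $\bar u(s,a)=u(s,a)-\int u(s,a')\pi_h(da'|s)$ and $Z_t=\sum_{i\le t}\bar u(x_i)$. Then*
$$DV(h)[u]=\sum_t\gamma^t\,\mathbb E^{\pi_h}\big[(r-\tau\ell_h)(x_t)Z_t\big],\qquad|DV(h)[u]|\le K\|u\|_\infty,\tag{3}$$
$$D^2V(h)[u,u]\le K\int u^2dm_h\le\alpha\int u^2dm+K\gamma^H\|u\|_\infty^2.\tag{4}$$

*Proof.* Changing measure to the policy $\mu$ gives
$$V(h)=\sum_t\gamma^t\,\mathbb E^\mu\Big[(r-\tau\ell_h)(x_t)\exp\sum_{i\le t}\ell_h(x_i)\Big].$$
For complex $u$ with $\|u\|_\infty\le\varrho_0\le1/4$, the function $\ell_{h+u}=\ell_h+u-\ln\int e^ud\pi_h$ is holomorphic in $u$ and within $3\varrho_0$ of $\ell_h$. If $\gamma e^{3\varrho_0}<1$, the series converges uniformly. This proves the first claim and justifies termwise differentiation.

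The first two derivatives of $\ell_h$ in direction $u$ are $\bar u$ and $-v$, where $v(s)=\mathrm{Var}_{\pi_h(\cdot|s)}u$. The variables $\bar u(x_i)$ are martingale differences. Since $|r-\tau\ell_h|\le\bar r+2\tau M$, we obtain (3).

The martingale property also gives $\mathbb EZ_t^2=\sum_{i\le t}\mathbb Ev(s_i)$ and $\mathbb E\bar u(x_t)Z_t=\mathbb Ev(s_t)$. The second derivative of the $t$-th expectation is therefore
$$\mathbb E\Big[(r-\tau\ell_h)(x_t)\Big(Z_t^2-\sum_{i\le t}v(s_i)\Big)\Big]-\tau\mathbb Ev(s_t)\le2(\bar r+2\tau M)\sum_{i\le t}\mathbb Eu(x_i)^2.$$
Summing over $t$ gives the first inequality in (4). For $t<H$, the law of $x_t$ under $\pi_h$ is at most $e^{4MH}$ times its law under $\pi_{\nu^\circ}$. The remaining times have total weight $\gamma^H$. This gives the second inequality. ∎

By (1) and (3), both $|g_{y,\nu}|$ and $|\nabla g_{y,\nu}|$ are at most $G$, and $\nabla g_{y,\nu}$ is $G$-Lipschitz. Cauchy's estimates bound $D^2V$. Since $\|h_\nu-h_{\nu'}\|_\infty\le MW_1(\nu,\nu')$, there is a constant $L$ with
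$$\|\nabla g_{y,\nu}-\nabla g_{y,\nu'}\|_\infty\le LW_1(\nu,\nu').\tag{5}$$

The next lemma is a standard PAC-Bayes argument.

**Lemma 8 (Uniform sampling error).** *For each $\omega$, let $Z(\omega)$ be the average of $b$ independent centred random vectors of Euclidean norm at most $A_0$, all jointly measurable in $\omega$. Fix a probability measure $p$. With probability at least $1-\delta$, every probability measure $q$ satisfies*
$$\int|Z|^2dq\le\frac{4A_0^2}{b}\big(\mathrm{KL}(q|p)+\ln(3/\delta)\big).$$

*Proof.* The vector Hoeffding inequality [Pinelis, 1994] states that $\mathbb P(|Z|\ge z)\le2e^{-bz^2/(2A_0^2)}$. Hence $\mathbb Ee^{b|Z|^2/(4A_0^2)}\le3$. Integrate against $p$ and apply Markov's inequality. Then use $\int\phi\,dq\le\mathrm{KL}(q|p)+\ln\int e^\phi dp$. ∎

*Choosing landmarks.* Apply the lemma with $\omega=(\theta,\theta')$, $p=\nu^\circ\otimes\nu^\circ$ and $A_0=2M^2$. For any $m'$, the empirical measure of $n$ independent draws from $m'$ is within $\lambda/(16\alpha)$ of $m'$ in $\mathsf d$, with probability at least $0.99$.

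We can raise the confidence to $1-\delta$ without changing $n$. Draw a pool of $\lceil n(1+\ln(1/\delta))\rceil$ points from $m$. With probability at least $1-\delta$, its empirical measure $m'$ is within $\lambda/(16\alpha)$ of $m$. By the preceding paragraph, some $n$-tuple from the pool is within $\lambda/(16\alpha)$ of the known measure $m'$. Any such tuple consists of landmarks.

### 3.2. Proof of Theorem 1

Let $\mathrm{Hel}^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Recall that $\mathrm{Hel}^2\le\mathrm{KL}$ and $\int|d\nu-d\nu'|\le2\,\mathrm{Hel}$.

**Lemma 9 (Pinning).** *For $\nu,\nu'\in\mathcal N$ and $|y|\le2M$,*
$$F_y(\nu')\le F_y(\nu)+\int g_{y,\nu}\,d(\nu'-\nu)+\frac\lambda2\mathrm{Hel}^2(\nu,\nu').$$

*Proof.* Put $u=h_{\nu'}-h_\nu$. By (4), the Taylor remainder of $F_y$ is at most
$$\frac\alpha2\int u^2d(m-\hat m)+\frac K2\gamma^H\|u\|_\infty^2.$$
Since $\|u\|_\infty\le2M\,\mathrm{Hel}$, the second term is at most $\frac\lambda4\mathrm{Hel}^2$.

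For the first term, let $\bar\nu=(\nu+\nu')/2\in\mathcal N$ and $v=d(\nu'-\nu)/d\bar\nu$. Then
$$\|v\|^2_{L^2(\bar\nu)}=2\int\frac{(\nu'-\nu)^2}{\nu'+\nu}\le4\,\mathrm{Hel}^2.$$
Since $u=\int f_\theta v(\theta)\bar\nu(d\theta)$, Cauchy–Schwarz in $L^2(\bar\nu\otimes\bar\nu)$ gives
$$\int u^2d(m-\hat m)\le\mathsf d(m,\hat m)\|v\|^2_{L^2(\bar\nu)}\le\frac\lambda{2\alpha}\mathrm{Hel}^2.\qquad∎$$

Write $I(\nu|p)=\int|\nabla\ln(d\nu/dp)|^2d\nu$. The Bakry–Émery and Holley–Stroock theorems [Bakry et al., 2014] give, for $|g|\le G$,
$$\mathrm{KL}(\nu)\le\frac{I(\nu|\nu^\circ)}{2\kappa},\qquad\mathrm{KL}(\nu|\Gamma(g))\le\frac{e^{2G/\lambda}}{2\kappa}I(\nu|\Gamma(g)).\tag{6}$$
The first inequality shows that $\mathrm{KL}(\Gamma(g_{y,\nu}))\le B-1$ for every $\nu$. We also use the identity
$$\int g\,d\nu-\lambda\mathrm{KL}(\nu)=\lambda\ln\int e^{g/\lambda}d\nu^\circ-\lambda\mathrm{KL}(\nu|\Gamma(g)).\tag{7}$$

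The functional $F_y$ is bounded and weakly continuous, and $\mathrm{KL}$ has weakly compact sublevel sets. Hence $J_y$ has a maximizer, and so does $J$.

For $\nu$ of finite entropy, let $p=\Gamma(g_{y,\nu})$. Convexity of entropy, (7) and the bound on $D^2V$ give
$$J_y((1-t)\nu+tp)\ge J_y(\nu)+t\lambda\mathrm{KL}(\nu|p)-Ct^2,\qquad t\in[0,1].\tag{8}$$
Thus every maximizer satisfies $\nu=p$ and belongs to $\mathcal N$.

For $\nu,\nu'\in\mathcal N$, Lemma 9 and (7) give
$$J_y(\nu')-J_y(\nu)\le\lambda\mathrm{KL}(\nu|p)-\lambda\mathrm{KL}(\nu'|p)+\frac\lambda2\mathrm{Hel}^2(\nu,\nu').$$
If $\nu=p$, the right side is at most $-\frac\lambda2\mathrm{KL}(\nu'|\nu)$. This proves both uniqueness statements.

In general, the triangle inequality gives $\mathrm{Hel}^2(\nu,\nu')\le2\mathrm{KL}(\nu|p)+2\mathrm{KL}(\nu'|p)$. Taking $\nu'=\nu_y$ and using (6), we obtain
$$\Phi(y)-J_y(\nu)\le2\lambda\mathrm{KL}(\nu|p)\le\beta^{-1}\lambda^2I(\nu|p).\qquad∎$$

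### 3.3. Proof of Theorem 2

*Part 1.* We have $J_y\le J$, with equality at $\nu$ when $y=X\nu$. Apply this to a maximizer of $J$.

*Part 2.* Fix $y_0\in Y$, and write $\nu=\nu_{y_0}$ and $g_0=g_{y_0,\nu}$. Extend $h$ and $X$ linearly to complex measures, and extend the inner product on $\mathbb R^n$ bilinearly. Let $\mathfrak B=C_b(\mathbb R^d;\mathbb C)$.

For $u$ in a ball of constant radius in $\mathfrak B$, the measure $\Gamma(g_0+u)=e^{u/\lambda}\nu/\int e^{u/\lambda}d\nu$ is holomorphic in $u$. It is within $C\|u\|_\infty$ of $\nu$ in total variation. By Lemma 7, the $\mathfrak B$-valued map
$$\mathcal T(u,z)=g_{z,\Gamma(g_0+u)}-g_0$$
is holomorphic and bounded by a constant on a ball of constant radius about $(0,y_0)$. Moreover, $\mathcal T(0,y_0)=0$.

Let $\Pi u=u-\int u\,d\nu$. Then $D_u\mathcal T(0,y_0)=\lambda^{-1}\mathcal K\Pi$, where
$$(\mathcal Kv)(\theta)=D^2V(h_\nu)[f_\theta,h_{v\nu}]-\alpha\langle X\delta_\theta,X(v\nu)\rangle.$$
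The norm of $\mathcal K:L^2(\nu)\to\mathfrak B$ is bounded by a constant. The operator $\Pi\mathcal K$ is self-adjoint on the mean-zero subspace $L_0^2(\nu)$.

For bounded real $v\in L^2_0(\nu)$ and small $t$, the law $(1+tv)\nu$ lies in $\mathcal N$, because $\mathrm{KL}(\nu)\le B-1$. Applying Lemma 9 to it and letting $t\to0$ gives $\langle v,\mathcal Kv\rangle\le\frac\lambda4\|v\|^2$. Hence $I-\lambda^{-1}\Pi\mathcal K\ge3/4$ on $L_0^2(\nu)$. It follows that $I-\lambda^{-1}\mathcal K\Pi$ is invertible on $\mathfrak B$, with inverse
$$\mathcal A=I+\lambda^{-1}\mathcal K(I-\lambda^{-1}\Pi\mathcal K)^{-1}\Pi,\qquad\|\mathcal A\|\le C.$$

The map $u\mapsto u-\mathcal A(u-\mathcal T(u,z))$ and its $u$-derivative vanish at $(0,y_0)$. By Cauchy's estimates, there is a constant $\varrho\le M$ such that, for $|z-y_0|<\varrho$, it is a $\frac12$-contraction of a ball of constant radius. Its iterates from $0$ converge uniformly to a holomorphic fixed point $u(z)$, which is real for real $z$.

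For real $z$, put $g=g_0+u(z)$. Uniqueness in Theorem 1 gives $\Gamma(g)=\nu_z$. By (7),
$$\Phi(z)=F_z(\Gamma(g))-\int g\,d\Gamma(g)+\lambda\ln\int e^{g/\lambda}d\nu^\circ.$$
The right side is holomorphic and bounded by a constant for complex $|z-z_0|<\varrho$, where $z_0=y_0$. Extensions on overlapping balls agree at real points, and therefore on the whole overlap.

*Part 3.* The function $\Phi(y)-J_y(\nu_{y_0})$ is minimized at $y_0$. Hence $\nabla\Phi(y_0)=\alpha(X\nu_{y_0}-y_0)$, and the same formula holds at nearby real points.

For $\xi\in\mathbb R^n$, write the derivative of $\nu_y$ at $y_0$ in direction $\xi$ as $v\nu$. Then $v\in L^2_0(\nu)$ depends linearly on $\xi$. Put $w=X(v\nu)$ and $Q(v)=D^2V(h_\nu)[h_{v\nu},h_{v\nu}]$. Differentiating the fixed point equation and pairing with $v$ gives
$$\lambda\|v\|^2=Q(v)+\alpha\langle\xi-w,w\rangle.$$
Therefore
$$\langle\xi,\nabla^2\Phi(y_0)\xi\rangle=\alpha\langle w-\xi,\xi\rangle=Q(v)-\lambda\|v\|^2-\alpha|w-\xi|^2.$$

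By (4),
$$Q(v)\le K\int\langle f(x,\cdot),v\rangle^2_{L^2(\nu)}\,m_{h_\nu}(dx).$$
The right side is the form of a positive operator with trace at most $KM^2$. At most $k$ of its eigenvalues exceed $\lambda/2$. Requiring $v$ to be orthogonal to their eigenvectors imposes at most $k$ linear conditions on $\xi$. Under these conditions,
$$\langle\xi,\nabla^2\Phi(y_0)\xi\rangle\le-\frac\lambda2\|v\|^2-\alpha|w-\xi|^2\le-\Big(\frac1\alpha+\frac{2M^2}\lambda\Big)^{-1}|\xi|^2.$$
The last step uses $|\xi|\le|w-\xi|+M\|v\|$. ∎

### 3.4. Convergence of pinned policy gradient

Fix $\eta=\min\{1/(2L),1/\beta\}$.

**Lemma 10 (One step).** *Let $\nu_0\in\mathcal N$, and let $\hat g$ be bounded with Lipschitz gradient and $|\nabla\hat g|\le G$. Then the laws $\nu_t$ of (2) stay in $\mathcal N$. With $\Delta_t=\Phi(y)-J_y(\nu_t)$ and $\xi=\nabla g_{y,\nu_0}-\nabla\hat g$,*
$$\Delta_\eta\le e^{-\beta\eta/2}\Delta_0+2\eta\sup_{\nu\in\mathcal N}\int|\xi|^2d\nu.$$

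*Proof.* We use two standard facts about the linear Fokker–Planck equation [Ambrosio et al., 2008, Section 11.2]. The curve $\nu_t$ is absolutely continuous in $W_2$, with velocity $v_t=\nabla\hat g-\lambda\nabla\ln(d\nu_t/d\nu^\circ)$. The function $\int\hat g\,d\nu_t-\lambda\mathrm{KL}(\nu_t)$ is absolutely continuous, with derivative $\|v_t\|^2$. Here and below, norms at time $t$ are in $L^2(\nu_t)$.

These facts and (6) give
$$\frac d{dt}\mathrm{KL}(\nu_t)\le G\sqrt{I(\nu_t|\nu^\circ)}-\lambda I(\nu_t|\nu^\circ)\le\frac{G^2}{2\lambda}-\lambda\kappa\mathrm{KL}(\nu_t).$$
So $\mathcal N$ is invariant.

Let $e_t=\nabla g_{y,\nu_t}-\nabla\hat g$. The Wasserstein gradient of $J_y$ at $\nu_t$ is $v_t+e_t$. By the chain rule and Theorem 1,
$$-\dot\Delta_t=\langle v_t+e_t,v_t\rangle\ge\tfrac12\big(\beta\Delta_t+\|v_t\|^2-\|e_t\|^2\big).$$
By (5), we have $\|e_t\|^2\le2L^2\eta\int_0^\eta\|v_s\|^2ds+2\int|\xi|^2d\nu_t$. Multiply the differential inequality by $e^{\beta t/2}\in[1,2]$ and integrate:
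$$e^{\beta\eta/2}\Delta_\eta-\Delta_0\le\Big(2L^2\eta^2-\frac12\Big)\int_0^\eta\|v_t\|^2dt+2\int_0^\eta\!\!\int|\xi|^2d\nu_t\,dt.$$
The first term on the right is nonpositive. ∎

Since $\Phi(y)-J_y(\nu^\circ)\le C$, we obtain the following subroutine.

> **(E)** With $C\ln(1/\varepsilon)$ queries, one finds $\nu\in\mathcal N$ with $J_y(\nu)\ge\Phi(y)-\varepsilon$, and hence also $\Phi(y)$ to accuracy $\varepsilon$.

For the sampled version, take an episode of $\pi_\nu$ and an extra independent action $a'\sim\pi_\nu(\cdot|s_{t_1})$. By (3), the REINFORCE estimate
$$(1-\gamma)^{-2}(r-\tau\ell_{h_\nu})(x_{t_1+t_2})\,\big(f_\theta(s_{t_1},a_{t_1})-f_\theta(s_{t_1},a')\big)\tag{9}$$
has mean $DV(h_\nu)[f_\theta]$. It and its first two derivatives are bounded by $KM$. Also, $x_{t_1}$ has law $m_{h_\nu}$, and $(1-\gamma)^{-1}(r-\tau\ell_{h_\nu})(x_{t_1})$ is a bounded unbiased estimate of $V(h_\nu)$.

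Use the average of $b$ copies of (9) in (1). By Lemma 8, the supremum in Lemma 10 is at most $C\ln(3/\delta')/b$ with probability at least $1-\delta'$. This gives a second subroutine.

> **(S)** With $C\ln(1/\varepsilon)$ batches of $C\varepsilon^{-1}\ln(3/\delta')$ episodes, one finds $\nu$ with $J_y(\nu)\ge\Phi(y)-\varepsilon$, unless some batch fails. Each batch fails with conditional probability at most $\delta'$. All iterates lie in $\mathcal N$, even after a failure.

### 3.5. Proof of Theorem 3

We use the following form of Chebyshev approximation, obtained by applying [Trefethen, 2013, Chapters 8 and 15] in each variable. Suppose a function is bounded and holomorphic on a fixed complex neighbourhood of a cube in $\mathbb R^j$. Its tensor Chebyshev interpolant of degree $D$ in each variable then has uniform error at most $Ce^{-cD}$. The interpolation operator has norm at most $(D+1)^j$.

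It suffices to reach error $C\varepsilon$ for all small $\varepsilon$. Let $y^*\in Y$ maximize $\Phi$. Since $\Phi\le J^*$ on the whole ball $|y|\le2M$, we have $\nabla\Phi(y^*)=0$.

*Step 1: finitely many charts.* A chart consists of a point $\bar y\in Y$ and a $k$-dimensional subspace $E\subset\mathbb R^n$ with an orthonormal basis. Note that $k\le n$. Fix a small constant $\delta_0$. By compactness and Theorem 2, there is a list of $C$ charts, independent of the MDP, of which at least one satisfies
$$|\bar y-y^*|\le\delta_0,\qquad\nabla^2\Phi(y^*)\le-\tfrac{c_0}2I\ \text{ on }E^\perp.$$
Call such a chart good.

*Step 2: eliminating the concave directions.* In a good chart, consider the iteration
$$w\longmapsto w+s\nabla_{E^\perp}\Phi(\bar y+u+w),\qquad u\in E,\ w\in E^\perp,\tag{10}$$
where $s$ is a small constant. At $y^*$, its $w$-derivative has norm at most $1-sc_0/2$. By Cauchy's estimates, the norm is at most $1-sc_0/4$ on a complex ball about $y^*$. The radius $\varrho_1$ of this ball is a constant independent of $\delta_0$.

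For complex $u$ with all $|u_i|<3\delta_0$, we have $|\nabla\Phi(\bar y+u)|\le C\delta_0$. So if $\delta_0$ is small enough, (10) contracts the complex ball $|w|\le\varrho_1/2$ into a strictly smaller ball. Its fixed point $w(u)$ is holomorphic in $u$. Hence $\Psi(u)=\Phi(\bar y+u+w(u))$ is bounded and holomorphic on this polydisc.

Write $y^*=\bar y+u^*+w^*$. Then $u^*\in[-\delta_0,\delta_0]^k$, and $w^*$ is fixed by (10) at $u=u^*$. Thus $\Psi(u^*)=J^*$.

*Step 3: interpolation.* Use (E) to evaluate $\Phi$ to accuracy $\varepsilon^4$. Finite differences with increment $\varepsilon^2$ then give $\nabla\Phi$ to accuracy $C\varepsilon^2$. For real $u$, running $C\ln(1/\varepsilon)$ iterations of the contraction (10) gives $w(u)$ and $\Psi(u)$ to accuracy $C\varepsilon^2$. This costs $C\ln^2(1/\varepsilon)$ queries.

Do this at the $(D+1)^k$ Chebyshev nodes of $[-\delta_0,\delta_0]^k$, with $D=\lceil C\ln(1/\varepsilon)\rceil$. The resulting polynomial is within $C\varepsilon$ of $\Psi$. Take its maximizer $\hat u$ on the cube and compute $w(\hat u)$ as above. This yields a candidate $\hat y$ with $\Phi(\hat y)\ge J^*-C\varepsilon$.

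*Step 4: selection.* Run Step 3 in every chart, abandoning a chart if a point leaves the ball $|y|\le2M$. Evaluate each candidate by (E) and return the law $\hat\nu$ with the largest pinned value. Since $J\ge J_y$, we have $J(\hat\nu)\ge J^*-C\varepsilon$. The total number of queries is at most $C(\ln\frac1\varepsilon)^{k+2}$. ∎

### 3.6. Proof of Theorem 4

First choose landmarks from $C\ln(2/\delta)$ episodes of $\pi_{\nu^\circ}$, with failure probability at most $\delta/2$. Every law we play lies in $\mathcal N$, so each episode has regret at most $C$.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $D=\lceil C\ln T\rceil$ in each variable. Its dimension is $p=(D+1)^n$. By Theorem 2 and Chebyshev approximation, some $q^*\in\mathcal P$ satisfies
$$(p+1)\sup_Y|\Phi-q^*|\le1/T.$$

Start with $Y_1=Y$. In phase $j$, set $\varepsilon_j=2^{-j}$ and do the following, stopping when $T$ episodes have been used.

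1. Choose at most $p$ points $y_i\in Y_j$ and polynomials $e_i$ such that, on $Y_j$, we have $|e_i|\le1$ and $q=\sum_iq(y_i)e_i$ for all $q\in\mathcal P$. To obtain them, take a basis of $\mathcal P|_{Y_j}$, maximize the absolute evaluation determinant over the compact set $Y_j$, and apply Cramer's rule.
2. For each $i$, run (S) at $y_i$ to accuracy $\varepsilon_j/p$, obtaining $\nu^i$.
3. Play each $\pi_{\nu^i}$ for $Cp^2\varepsilon_j^{-2}\ln(T/\delta)$ episodes. This gives an estimate $\phi_i$ of $J_{y_i}(\nu^i)$ to accuracy $\varepsilon_j/p$, since only the term $V(h_{\nu^i})$ is unknown.
4. Set $\hat\Phi=\sum_i\phi_ie_i$ and $Y_{j+1}=\{y\in Y_j:\hat\Phi(y)\ge\max_{Y_j}\hat\Phi-6\varepsilon_j\}$.

At most $T$ batches and estimates are made. Allow each a conditional failure probability of $\delta/(2T)$, and work on the event that none fails.

A completed phase has $\varepsilon_j^{-2}\le T$. Comparison with $q^*$ therefore gives $|\hat\Phi-\Phi|\le2\varepsilon_j+1/T\le3\varepsilon_j$ on $Y_j$. By induction, $Y_{j+1}$ contains $y^*$, and $\Phi\ge J^*-12\varepsilon_j$ on $Y_{j+1}$.

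It follows that every law played in item 3 of phase $j$ has $J\ge J^*-C\varepsilon_j$. Thus item 3 contributes regret at most $Cp^3\varepsilon_j^{-1}\ln(T/\delta)$. Every phase that starts has $\varepsilon_j^{-1}\le2\sqrt T$, so item 2 uses at most $Cp^2\varepsilon_j^{-1}\ln T\ln(T/\delta)$ episodes. Summing the geometric series gives
$$\mathrm{Reg}(T)\le Cp^3\sqrt T\,\ln T\,\ln(T/\delta).$$
Finally, $p\le C(\ln T)^n$. ∎

### 3.7. Proof of Corollary 5

Draw $n$ landmarks independently from $m$. The proof of Theorem 3 makes $C(\ln\frac1\varepsilon)^{k+1}$ calls to (E), at accuracies no finer than $c\varepsilon^4$. It also maximizes $C$ polynomials of degree $C\ln\frac1\varepsilon$ on a $k$-dimensional cube. Accuracy $\varepsilon$ suffices for these maximizations, and costs $C(\ln\frac1\varepsilon)^C$ arithmetic operations [Renegar, 1992]. All these counts are at most $C/\varepsilon$. It remains to implement (E) at a cost polynomial in $d$ and the inverse accuracy, with universal degree.

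*The steps.* Let $\nu_j$ be the exact law produced by the first $j$ stored potentials. Before the next step, simulate $N$ fresh independent particles from $\nu^\circ$ through all these potentials, using an Euler mesh $\iota$ that divides $\eta$. The drifts are $C$-Lipschitz, and for small $\iota$ the Euler iterates have second moment at most $Cd$. By Girsanov's theorem, the law of each particle has relative entropy at most $Cdj\iota$ with respect to $\nu_j$.

Let $\hat h$ be the logits of this finite network, and put $h=h_{\nu_j}$. Fix a probability measure $m'$ that does not depend on the fresh particles. By Pinsker's inequality and Lemma 8, with probability at least $1-\delta'$,
$$\int|\hat h-h|^2dm'\le e^2:=C\big(dj\iota+N^{-1}\ln(3/\delta')\big).$$
Apply this to $\hat m$, and to the normalized expected occupation measure of one episode of $\pi_h$.

Both logit functions are bounded by $M$. At each state, the total variation distance between the policies and $\int|\ell_{\hat h}-\ell_h|d\pi_h$ are therefore at most $C\int|\hat h-h|d\pi_h$. Couple the two episodes action by action. This shows that using $\hat h$ changes the means of the value estimate, of (9), and of its gradient by at most $Ce$, uniformly in $\theta$. The same bound holds for the penalty terms. The resulting potential still satisfies $|\hat g|,|\nabla\hat g|\le G$. Hence Lemma 10 applies with error $C(e^2+b^{-1}\ln(3/\delta'))$, where $b$ is the batch size.

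*The values.* Suppose $\Phi(y)-J_y(\nu)\le\epsilon^2\le1$, and put $g=g_{y,\nu}$. Taking $t=\epsilon$ in (8) gives $\mathrm{KL}(\nu|\Gamma(g))\le C\epsilon$. By (7), the number
$$F_y(\nu)-\int g\,d\nu+\lambda\ln\int e^{g/\lambda}d\nu^\circ$$
is within $C\epsilon$ of $\Phi(y)$. Replace $g$ by a fresh batch estimate. Its error in $L^2(\nu)$ and $L^2(\nu^\circ)$ is controlled as above. All integrands are bounded by constants, so episodes, fresh particles and Gaussian samples estimate the three terms at the Monte Carlo rate.

Thus it suffices to take $N$, $b$ and $1/\iota$ to be constants times fixed powers of $d/\varepsilon$. A union bound with $\delta'=c\varepsilon$ completes the proof. ∎

### 3.8. Proof of Theorem 6

*An MDP with a torus of maximizers.* Let $\theta=(\theta_1,\dots,\theta_l)\in(\mathbb R^2)^l$, with standard Gaussian prior. Let $A=\{\pm1\}$, with $\mu$ uniform.

At time $t$, the environment draws a context $(j_t,e_t)$ uniformly from $\{1,\dots,l\}\times\mathbb S^1$. All draws are independent of each other and of earlier actions, except that $j_1=j_0$. The state records all contexts so far and all past actions. Put
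$$f(s_t,a,\theta)=a\langle e_t,\varphi(\theta_{j_t})\rangle,\qquad\varphi(z)=\frac z{\sqrt{1+|z|^2}}.$$
Direct differentiation shows that the feature bounds hold with $M=3$.

Let $\chi_j=\int\varphi(\theta_j)d\nu$. Given the contexts, the actions are independent, and $a_t$ has mean $\tanh\langle e_t,\chi_{j_t}\rangle$. By rotational symmetry, $z_j=\mathbb E[a_te_t\mid j_t=j]$ is parallel to $\chi_j$, and its length depends only on $|\chi_j|$. Moreover, $|z_j|\ge\frac12\tanh(1)|\chi_j|\ge|\chi_j|/3$.

Give the reward $\bar r\,a_0a_1\langle e_0,e_1\rangle$ at time $1$, and zero otherwise. At logit $x$, the relative entropy of the policy is $x\tanh x-\ln\cosh x\le x^2$. The objective is therefore
$$J^0(\nu)=\frac1l\sum_jv(\chi_j)-\lambda\mathrm{KL}(\nu),$$
where $v$ is continuous and radial, $v(0)=0$, and
$$v(\chi)\ge\Big(\frac{\gamma\bar r}9-\frac\tau{1-\gamma}\Big)|\chi|^2.$$

Relative entropy with respect to a product measure is at least the sum of the marginal entropies. So any product of maximizers of the block objective $v(\chi)-l\lambda\mathrm{KL}$ maximizes $J^0$.

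The law $N((1,0),I)$ has relative entropy $1/2$ and a fixed nonzero feature mean $\chi^\circ$. Choose $\bar r\ge1$, depending only on $\gamma$ and $\tau$, so that $v(\chi^\circ)\ge1$. Since $l\lambda\le1/2$, the block maximum is at least $3/4$. A block maximizer therefore has $\chi\ne0$, and its vector $z$ has some length $\zeta>0$.

Let $w(\nu)\in\mathbb R^l$ collect the first coordinates of $z_1,\dots,z_l$. Rotating the blocks separately shows that
$$\text{every }w\in[-\zeta,\zeta]^l\text{ equals }w(\nu)\text{ for some maximizer }\nu\text{ of }J^0.\tag{11}$$

*Part 1.* For $t\ge2$, the variable $l\,\mathbf 1_{\{j_t=j\}}a_te_t^{(1)}$ has mean $w_j$. Such variables at distinct times are independent. Hence any monomial in $w$ of total degree at most $lD$ is the mean of a product of them, taken at times in $\{2,\dots,lD+1\}$. This product is bounded by $l^{lD}$.

Let $q$ be a polynomial of degree at most $D$ in each variable, whose coefficients have absolute sum $l^{-lD}$. By the above, a reward of size at most $1$ at time $lD+2$ changes the objective to
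$$J^q(\nu)=J^0(\nu)+\gamma^{lD+2}q(w(\nu)).$$

Run the algorithm on $J^0$. Let $\nu_1,\dots,\nu_t$ be its queries and $\nu_{t+1}$ its output. Choose $D\le Ct^{1/l}$ with $(D+1)^l>(l+1)(t+1)$. Counting dimensions gives a nonzero $q$ such that $q$ and $\nabla q$ vanish at every $w(\nu_i)$. Normalize it as above.

Bernstein's polynomial growth inequality in each variable, followed by Cauchy's formula, bounds the absolute sum of the coefficients by $C^{D+1}\sup_{[-\zeta,\zeta]^l}|q|$. After changing the sign of $q$ if needed, we have $\max_{[-\zeta,\zeta]^l}q\ge ce^{-CD}$.

By the chain rule, each query has the same answer for $J^q$ as for $J^0$. So the algorithm again outputs $\nu_{t+1}$, and $J^q(\nu_{t+1})\le\max J^0$. By (11), however, $\max J^q\ge\max J^0+ce^{-CD}$.

*Part 2.* Add to the state at time $2$ an independent sign $\omega$ with mean $\pm\epsilon$, where $\epsilon=1/(4\sqrt T)$. Give the additional reward $\omega a_2e_2^{(1)}$ at that time. The two objectives are
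$$J^\pm(\nu)=J^0(\nu)\pm\frac{\gamma^2\epsilon}l\sum_jw_j(\nu).$$
By (11), both maxima are at least $\max J^0+\gamma^2\epsilon\zeta$. For every sequence of played laws, the two regrets therefore sum to at least $2\gamma^2\epsilon\zeta T$.

Each episode reveals at most one sign. The two laws of the whole interaction thus have relative entropy at most $3T\epsilon^2=3/16$, and total variation distance below $1/3$. In one of the two MDPs, the regret is consequently at least $\gamma^2\zeta\sqrt T/4$ with probability at least $1/3$. ∎

**Remark 11.** For $J^0$, the prior has $\chi_j=0$ for all $j$, and the policy gradient vanishes there. So $\nu^\circ$ is stationary, although $J^0(\nu^\circ)=0$ and $\max J^0\ge3/4$. The inequality of Theorem 1 is therefore false without pinning.

## 4. Conclusion

For bounded rewards, bounded smooth features and a strongly convex potential with bounded Hessian, we have shown that:

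- pinning a dimension-free number of logits gives a non-local Łojasiewicz inequality for every $\sigma>0$;
- the global maximum of $J$ can be approached at a stretched exponential rate, and learned with regret $\tilde O(\sqrt T)$;
- on the class of Theorem 6, the order $\sigma^2$ of the exponent is optimal for deterministic first-order methods, and the regret is optimal up to logarithms.

Two questions remain open here:

- the best dependence of the constants on $\sigma$ and $1/(1-\gamma)$;
- whether a single stochastic evolution of $(\nu,y)$ can match the rate of the outer search.
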